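# Computing the Power Allocation Thresholds of Two Identical Gilbert-Elliott Channels to High Precision Is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the optimal power allocation over two identical Gilbert-Elliott channels, in the model of Jiang, Tang and Krishnamachari. In each slot the transmitter uses one channel, both, or neither, and it pays a penalty for using a bad channel. Those authors described the optimal policy by thresholds and asked for a closed form of the decision boundaries. We prove that, when the seven system parameters are given in binary, computing either edge threshold or the first diagonal threshold to $n$ bits is #P-hard under polynomial-time Turing reductions. So are computing the value function to $n$ bits and selecting a $2^{-n}$-optimal action. Hence no general formula for the boundaries can be evaluated in polynomial time, unless every #P function can. The bound concerns high precision, and it uses a channel correlation and a discount factor close to 1. In contrast, we compute the value function in polynomial time when there is no penalty, and also on our hard instances once the idle action is deleted.

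## I. Introduction

A transmitter on channels with memory earns data and learns the channel state by the same action. Such problems are usually solved by proving a threshold structure and then finding a formula for the thresholds. We show that the second step can be intractable with only two identical channels.

We consider the model of Jiang, Tang and Krishnamachari [1]. Two independent channels follow the same two-state Markov chain. The transmitter may split its power, put all of it on one channel, or stay idle. In [1], the thresholds on the edges and on the diagonal of the belief square are given by equations that contain the unknown value function. A closed form for the decision boundaries is left open.

Several neighboring problems do have explicit solutions. In [2], the thresholds for a single channel are found in closed form, and in [3] the same is done for Whittle's index. In [4], the myopic policy is proved optimal for choosing one of several identical, positively correlated channels. In [5], the two-channel problem is studied without penalty or idle action, and in [6] the model of [1] is extended to more channels.

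On the negative side, partially observable Markov decision processes (POMDPs) and restless bandits are PSPACE-hard [7], [8], but these reductions need a growing number of states or arms. Emptiness is undecidable for probabilistic automata with seven states [9], using specially designed transition matrices. Closest in spirit is [10], where periodic joint replenishment of two items is shown to be as hard as factoring. None of these results applies to the model of [1], whose actions do not affect the channels and whose instances consist of seven numbers. We know of no earlier complexity lower bound for a fixed number of Gilbert-Elliott channels with exact feedback.

Our contributions are the following. (1) We analyze the optimal policy for a family of instances in which good states are rare. Each has a single threshold on the diagonal. (2) We prove that computing this threshold, either edge threshold, the value function, or an optimal action to accuracy $2^{-n}$ is #P-hard, for parameters given in binary. (3) We give a polynomial-time algorithm that covers all instances without penalty, and our hard instances without the idle action.

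The hardness has a simple source. When a good channel fails, the last observation of the other channel has a random age. The transmitter then waits for an integer number of slots, which is a nonlinear function of that age. Averaging over the age produces a sum over the lattice points under a curve, and a suitable arc of the curve encodes a quadratic congruence.

## II. Problem Formulation

### A. Channel model and assumptions

Each channel is good (state 1) or bad (state 0). A channel in state $s$ is good in the next slot with probability $\lambda_s$, where $0<\lambda_0<\lambda_1<1$. Put $\alpha=\lambda_1-\lambda_0$ and $T(p)=\lambda_0+\alpha p$.

The belief $\mathbf p=(p_1,p_2)$ lists the conditional probabilities that the channels are good. A used channel reveals its state $s$, and its next belief is $\lambda_s$. An unused channel with belief $p$ has next belief $T(p)$. We write $T\mathbf p=(T(p_1),T(p_2))$ and $y^+=\max(y,0)$.

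### B. Power allocation strategies

The balanced action $B_b$ uses both channels. The bets $B_1$ and $B_2$ use channel 1 and channel 2, respectively. The conservative, or idle, action $B_r$ uses neither. Their expected rewards are

$$
\begin{aligned}
g_b(\mathbf p)&=(p_1+p_2)R_l-(2-p_1-p_2)C_l,\\
g_i(\mathbf p)&=p_iR_h-(1-p_i)C_h\quad(i=1,2),\qquad g_r(\mathbf p)=0 .
\end{aligned}\tag{1}
$$

As in [1], we assume

$$
R_l<R_h<2R_l,\qquad C_l<C_h<2C_l,\qquad C_l<R_l,\qquad C_h<R_h. \tag{2}
$$

For a discount factor $0<\beta<1$, the value function is the bounded solution of

$$
V=\max\{V_b,V_1,V_2,V_r\},\qquad V_a(\mathbf p)=g_a(\mathbf p)+\beta\,\mathbb E[V(\mathbf p')\mid \mathbf p,B_a], \tag{3}
$$

where $\mathbf p'$ is the next belief. Action $B_a$ is optimal at $\mathbf p$ if $V_a(\mathbf p)=V(\mathbf p)$.

### C. Formulation of the computational problems

We study three thresholds from [1]:

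- $Th_1$ is the least $p$ for which $B_1$ is optimal at $(p,0)$.
- $Th_2$ is the least $p$ for which $B_b$ is optimal at $(1,p)$.
- $\rho_1$ is the least $p$ for which an action other than $B_r$ is optimal at $(p,p)$.

**Definition 1.** All parameters and beliefs in an input are fractions written in binary, and the precision $n$ is written in unary. To *compute* a quantity is to output a rational number within $2^{-n}$ of it. To *select an action* at $\mathbf p$ is to output $B_a$ with $V_a(\mathbf p)\ge V(\mathbf p)-2^{-n}$. A task is *#P-hard* if every #P function can be evaluated in deterministic polynomial time with any oracle for that task.

## III. Structure of the Optimal Policy

### A. Properties of the value function

The three lemmas of this subsection are standard. Convexity goes back to [11], and Lemma 3 is the monotone case of optimal stopping [12].

**Lemma 1.** *$V$ is continuous, symmetric, and convex in each coordinate. Each $V_a$ is convex in each coordinate, and affine in the belief of each channel that $B_a$ uses. If $B_{a'}$ uses every channel that $B_a$ uses, then*

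$$V_a-V_{a'}\le g_a-g_{a'}, \tag{4}$$

*with equality when each additional channel has belief 0 or 1.*

*Proof.* Value iteration from zero converges uniformly and preserves continuity, symmetry and coordinatewise convexity. The claims on $V_a$ then follow from (3). Using one more channel replaces its next belief $T(p_i)$ by an independent random belief with the same mean, so Jensen's inequality gives (4). That belief is deterministic when $p_i\in\{0,1\}$. ∎

**Lemma 2.** *$Th_1$ is the only zero of the convex function $(V_r-V_1)(p,0)$, and $Th_2$ is the only zero of the convex function $(V_1-V_b)(1,p)$. Each function is positive before its zero and negative after it.*

*Proof.* We use (2) and the equality case of (4). At $(p,0)$ we have $V_1>V_b$ and $V_r>V_2$. The first function equals $C_h>0$ at $p=0$ and $-R_h<0$ at $p=1$.

At $(1,p)$ we have $V_b>V_2$ and $V_1>V_r$. The second function equals $R_h-R_l+C_l>0$ at $p=0$ and $R_h-2R_l<0$ at $p=1$. Both functions are convex by Lemma 1, and the claims follow. ∎

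**Lemma 3.** *Let $F$ map a set $Y$ into itself, let $0\le w<1$, and let $f,\phi$ be bounded functions on $Y$. Suppose that $f(y)\le0$ implies $f(F(y))\le0$. If $|\phi-(f+w\,\phi\circ F)^+|\le\delta$ on $Y$, then*

$$\Big|\phi-\sum_{t\ge0}w^t(f\circ F^t)^+\Big|\le\frac{\delta}{1-w}\quad\text{on }Y.$$

*Proof.* The map $\phi\mapsto(f+w\,\phi\circ F)^+$ is a $w$-contraction in the supremum norm. The series is its fixed point, as one checks separately where $f>0$ and where $f\le0$. ∎

### B. A family of instances with rare good states

Choose rational numbers $\alpha\in[7/8,1)$, $\theta\in[1/4,1/2]$ and $k\in(0,2\tau]$, where $\tau=1/(1-\alpha)\ge8$. Define

$$S(x)=1-\alpha+\alpha x,\qquad x_t=S^t(0)=1-\alpha^t,\qquad \gamma(y)=\sum_{t\ge0}\alpha^t(y-x_t)^+ .$$

On $[0,\infty)$ the slopes of $\gamma$ lie between $1$ and $\tau$. Hence $1/4\le\gamma(\theta)\le\tau/2$.

Take a small rational $\eta>0$ and a rational $c$ with $|c-\gamma(\theta)|\le\eta$. The instance is

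$$
\begin{gathered}
\beta=\alpha,\qquad \lambda_0=(1-\alpha)\eta,\qquad \lambda_1=\alpha+\lambda_0,\\
R_h=1,\qquad R_l=1-k\eta,\qquad C_l=c\eta,\qquad C_h=2c\eta-\eta^3 .
\end{gathered}\tag{5}
$$

The stationary probability of a good state is $\eta$, and $T(\eta x)=\eta S(x)$.

We write $O_\tau(\eta^m)$ for a quantity of absolute value at most $\tau^K\eta^m$, with $K$ an absolute constant. Throughout, we assume $\eta\le\tau^{-K_0}$ for a sufficiently large absolute constant $K_0$. Then (2) holds. The rest of this section concerns the instances (5).

Define $\Delta=V-V_b\ge0$ and $D(\mathbf p)=\beta V_b(T\mathbf p)-V_b(\mathbf p)$. From (3) and (1),

$$V_r-V_b=D+\beta\,\Delta\circ T, \tag{6}$$

$$g_1-g_b=(k+c)\eta\,p_1-\big(1+(c-k)\eta\big)p_2+(1-p_1)\eta^3. \tag{7}$$

All three thresholds will be related to the single number

$$\nu=k+c-\beta\,\Delta(\lambda_1,\lambda_0)/\eta. \tag{8}$$

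**Lemma 4.** *We have $\Delta=O_\tau(\eta)$ on $[0,1]^2$. Moreover $D(\mathbf p)=d_0-d_1(p_1+p_2)+d_2p_1p_2$, where*

$$d_0=2c\eta-\beta\Delta(\lambda_0,\lambda_0),\qquad d_1=1+d_0-\eta\nu,\qquad d_2=O_\tau(\eta). \tag{9}$$

*In particular $d_0=O_\tau(\eta)$, $d_1=1+O_\tau(\eta)$, and $D$ is strictly decreasing in each coordinate.*

*Proof.* In any slot, a policy earns at most the number of good channels. Always playing $B_b$ earns at least this number minus $2(k+c)\eta$. The channel states do not depend on the policy, so $\Delta\le2(k+c)\tau\eta$.

The function $D$ is symmetric and affine in each coordinate, so it has the stated form. At the vertices of the belief square, Lemma 1 gives $V_r-V_b=-g_b$. By (6),

$$D(i,j)=-g_b(i,j)-\beta\Delta(\lambda_i,\lambda_j),\qquad i,j\in\{0,1\}.$$

The vertices $(0,0)$, $(1,0)$ and $(1,1)$ give the three parts of (9). ∎

Let $Q=[\lambda_0,3\tau\eta]^2\cup\{(p,p):\lambda_0\le p\le1\}$. The map $T$ sends $[0,3\tau\eta]^2$ and the whole diagonal into $Q$. In particular it sends $Q$ into itself.

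**Lemma 5.** *On $Q$ we have $V_1,V_2\le V_b-\lambda_0/2$, and therefore*

$$\Delta=(D+\beta\,\Delta\circ T)^+ . \tag{10}$$

*Proof.* On $Q$ we have $p_2\ge\lambda_0=\eta/\tau$ and $p_1\le3\tau^2p_2$. By (7), $g_1-g_b=-p_2(1+O_\tau(\eta))\le-\lambda_0/2$. Now apply (4), symmetry and (6). ∎

### C. Thresholds of the optimal policy

First we consider the diagonal.

**Theorem 1.** *For the instances (5), $B_r$ is the only optimal action at $(p,p)$ when $p<\rho_1$, and $B_b$ is the only one when $p>\rho_1$. We have $|(V_r-V_b)(p,p)|\ge|p-\rho_1|$, and*

$$\rho_1=\theta\eta+O_\tau(\eta^2),\qquad \frac{c}{\gamma(\rho_1/\eta)}=1+(2\theta-\nu)\eta+O_\tau(\eta^2). \tag{11}$$

*Moreover,*

$$\Delta=\sum_{t\ge0}\beta^t(D\circ T^t)^+\quad\text{on }Q. \tag{12}$$

*Proof.* The map $T$ preserves the segment $\{(p,p):\lambda_0\le p\le\eta\}$ and does not decrease $p$ there. Since $D$ is decreasing, Lemma 3 applies to (10) on this segment. Substituting the resulting series for $\Delta(\lambda_0,\lambda_0)$ in (9) gives

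$$2c\eta=d_0+\sum_{t\ge1}\beta^tD(\eta x_t,\eta x_t)^+ . \tag{13}$$

If $d_0\le0$, the right side is nonpositive, which is impossible. So $d_0>0$, and $D(p,p)$ has a unique zero $\rho\in(0,1)$, with $\rho=O_\tau(\eta)$. We can factor

$$D(p,p)=(\rho-p)\big(2d_1-d_2(\rho+p)\big). \tag{14}$$

For $p\le\rho$ the second factor is $2d_1+O_\tau(\eta^2)$. Thus (13) becomes $c=(d_1+O_\tau(\eta^2))\,\gamma(\rho/\eta)$.

It follows that $\gamma(\rho/\eta)=\gamma(\theta)+O_\tau(\eta)$. Since $\gamma$ has slope at least 1, we get $\rho=\theta\eta+O_\tau(\eta^2)$. Also, (14) at $p=0$ gives

$$d_0=2d_1\rho+O_\tau(\eta^3)=2\theta\eta+O_\tau(\eta^2). \tag{15}$$

Together with $d_1=1+d_0-\eta\nu$, this proves (11) with $\rho$ in place of $\rho_1$.

We now have $D(\mathbf p)=2\theta\eta+O_\tau(\eta^2)-(1+O_\tau(\eta))(p_1+p_2)$. Since $2\theta\le1$,

$$p_1+p_2\ge2\theta\eta-\tfrac{\lambda_0}{2}\ \Longrightarrow\ T(p_1)+T(p_2)\ge2\theta\eta+\tfrac{\lambda_0}{2}\ \Longrightarrow\ D(T\mathbf p)<0. \tag{16}$$

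The first condition holds whenever $D(\mathbf p)\le0$. So Lemma 3 applies on all of $Q$ and gives (12). In particular, $\Delta$ vanishes at the points of $Q$ where $D\le0$.

For $p<\rho$, (6) and (14) give $(V_r-V_b)(p,p)\ge D(p,p)\ge\rho-p$. For $p\ge\rho$, they give $(V_r-V_b)(p,p)=D(p,p)\le\rho-p$.

Lemma 5 excludes the bets when $p\ge\lambda_0$. When $p<\lambda_0$, (4) and (7) give $V_1-V_b=V_2-V_b\le\eta^3$, whereas $V_r-V_b\ge\rho-\lambda_0\ge\eta/9$. So the bets are never optimal on the diagonal, and $\rho=\rho_1$. ∎

Next we consider beliefs at which channel 1 has just been seen good. For $x\ge0$ and real $y$, define

$$
\begin{gathered}
u(x)=\sum_{j\ge1}\alpha^j\big(2\theta-x_j-S^j(x)\big)^+,\qquad h(x)=x+(1-\alpha)\big(u(0)-u(x)\big),\\
\Gamma(y)=\sum_{t\ge0}\alpha^{2t}\big(y-h(x_t)\big)^+ .
\end{gathered}
$$

These functions depend only on $\alpha$ and $\theta$. The function $u$ is nonincreasing, with $0\le u\le\tau$. Hence $h$ is strictly increasing and $x\le h(x)\le x+1$. The function $\Gamma$ is nondecreasing and $\tau$-Lipschitz.

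**Lemma 6.** *We have $0<\nu\le k+c$ and*

$$\Gamma(\alpha\nu)=\alpha(k+c)+O_\tau(\eta). \tag{17}$$

*Proof.* Put $\pi_1=p_1$ and $\pi_0=1-p_1$. By (3),

$$V_1-V_b=g_1-g_b+\beta\sum_{s=0}^1\pi_s\big[V(\lambda_s,T(p_2))-(1-p_2)V(\lambda_s,\lambda_0)-p_2V(\lambda_s,\lambda_1)\big].$$

We may replace $V$ by $\Delta$ inside the brackets, because $V_b$ is affine in its second argument. Take $p_2=\eta x$ with $0\le x\le3\tau$. By Lemma 4, the bracket equals

$$\Delta(\lambda_s,\eta S(x))-\Delta(\lambda_s,\lambda_0)+O_\tau(\eta^2).$$

By (12), $\beta\Delta(\lambda_0,\eta S(x))=\eta u(x)+O_\tau(\eta^2)$. Put $\phi(x)=\Delta(\lambda_1,\eta x)/\eta$. Using (7) and (8), we obtain

$$\frac{(V_1-V_b)(p_1,\eta x)}{\eta}=p_1\big(\nu+\alpha\phi(S(x))\big)-x-(1-p_1)\big(u(0)-u(x)\big)+O_\tau(\eta). \tag{18}$$

At $(\lambda_1,\eta x)$ we have $g_b=\alpha+O_\tau(\eta)$, $g_2=O_\tau(\eta)$ and $g_r=0$. By (4), only $B_1$ and $B_b$ can be optimal there. Thus (18) gives

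$$\phi(x)=\big(\alpha\nu-h(x)+\alpha^2\phi(S(x))\big)^++O_\tau(\eta),\qquad 0\le x\le3\tau. \tag{19}$$

On $[0,1]$ we have $x\le S(x)\le1$, so Lemma 3 yields $\phi(0)=\Gamma(\alpha\nu)+O_\tau(\eta)$. On the other hand, (8) says that $\nu+\alpha\phi(x_1)=k+c$. So (19) at $x=0$ yields $\phi(0)=\alpha(k+c)+O_\tau(\eta)$. This proves (17).

The right side of (17) is positive, which forces $\nu>0$. Finally, $\nu\le k+c$ by (8). ∎

We can now locate the edge thresholds.

**Theorem 2.** *For the instances (5):*

1. *$Th_1=2\rho_1\big(1-(k+c)\eta\big)+O_\tau(\eta^3)$.*
2. *$Th_2\ge\eta\nu-O_\tau(\eta^2)$. If $\alpha\nu\le h(1)$, then $Th_2=\eta\nu+O_\tau(\eta^2)$.*

*Proof.* Let $|p-2\rho_1|\le\lambda_0/4$. By (16) and (12), $\Delta(T(p),\lambda_0)=0$. Equations (6), (7), (15) and the equality case of (4) give

$$(V_r-V_1)(p,0)=d_1(2\rho_1-p)-(k+c)\eta p+O_\tau(\eta^3).$$

This has opposite signs at the two ends of the interval, so the interval contains $Th_1$. Setting it to zero and using $d_1=1+O_\tau(\eta)$ proves part 1.

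For part 2, put $p_1=1$ in (18):

$$(V_1-V_b)(1,\eta x)/\eta=\nu-x+\alpha\phi(S(x))+O_\tau(\eta),\qquad 0\le x\le3\tau .$$

Since $\phi\ge0$ and $\nu\le3\tau-1$, the lower bound follows from Lemma 2.

Suppose $\alpha\nu\le h(1)$. Then $Y=\{x\in[0,3\tau]:h(x)\ge\alpha\nu\}$ is an interval containing 1, so $S$ maps it into itself. Lemma 3 and (19) give $\phi=O_\tau(\eta)$ on $Y$. For $\nu\le x\le3\tau$ we have $h(S(x))\ge S(x)\ge\alpha\nu$, so $S(x)\in Y$. The last display then equals $\nu-x+O_\tau(\eta)$, which gives the upper bound. ∎

Lemma 1 of [1] states that $V_a$ is also affine in the belief of an unused channel. We have not used that statement, and it fails for (5). Indeed, $\Delta(T(p),\lambda_0)$ is positive at $p=0$ and vanishes near $p=2\rho_1$, so $V_r(p,0)$ is not affine.

## IV. Complexity of the Optimal Policy

### A. A hard lattice sum

For integers $M\ge2$, $0\le\omega<M$ and $1\le L\le M$ written in binary, let

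$$N(\omega,M,L)=\#\{1\le j\le L:\ j^2\equiv\omega \pmod M\}.$$

Manders and Adleman [13] proved that deciding whether a quadratic congruence has a solution below a given bound is NP-complete. The next proof is a counting version of their construction, included for completeness.

**Lemma 7.** *Evaluating $N$ is #P-hard.*

*Proof.* Counting the perfect matchings of a bipartite graph is #P-hard [14]. Let the graph have $m\ge1$ edges, and number its vertices $0,1,\dots$. If edge $i$ joins $v$ and $v'$, give it weight $w_i=(m+1)^v+(m+1)^{v'}$. The perfect matchings are exactly the edge sets of total weight $\sum_v(m+1)^v$. They correspond to the sign vectors $\xi\in\{\pm1\}^m$ with

$$\sum_i\xi_iw_i=W,\qquad\text{where } W=2\sum_v(m+1)^v-\sum_iw_i .$$

Let $A$ be the least power of two exceeding $|W|+\sum_iw_i$. The equation holds if and only if it holds modulo $A$.

Let $M_i$ be the least power of the $i$th odd prime that exceeds $4mA$, and put $M=\prod_iM_i$. Choose $e_i\in[1,2A]$, coprime to $M_i$, such that $y_i=e_iM/M_i$ is congruent to $w_i$ modulo $A$. This is possible because the congruence has two solutions in that range, and they differ by $A$.

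Put $H=\sum_iy_i$. Then $H<M/2$, and $H\equiv y_i$ is a unit modulo $M_i$. So $y^2\equiv H^2\pmod M$ has exactly $2^m$ solutions modulo $M$. The numbers $\sum_i\xi_iy_i$ are distinct solutions, and hence they are all the solutions in $[-H,H]$.

The number of matchings is therefore the number of integers $j$ with $|W+Aj|\le H$ and $(W+Aj)^2\equiv H^2\pmod M$. If $\bar A$ is the inverse of $A$ modulo $M$, the congruence reads $(j+W\bar A)^2\equiv(H\bar A)^2$. We are thus counting square roots of a given residue in a given interval. By periodicity, at most three values of $N$ determine this count. ∎

For rational $\alpha\in[7/8,1)$, rational $\sigma\in[1,3/2]$, and an integer $X$ in binary with $\alpha^X\le1/4$, define

$$Z(\alpha,\sigma,X)=\sum_{t=0}^{X-1}\sum_{j\ge1}\alpha^{2t+j}\big(\alpha^j+\alpha^{t+j}-\sigma\big)^+ . \tag{20}$$

We will approximate a short arc of the curve $\alpha^j+\alpha^{t+j}=\sigma$ by a parabola, after an integral change of coordinates. This device is familiar from lattice point estimates [15].

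**Lemma 8.** *Computing $Z$ is #P-hard.*

*Proof.* We evaluate $N=N(\omega,M,L)$ from eight values of $Z$. In this proof, $O(\cdot)$ hides only absolute constants. Let $q=2K_1M^2$, where $K_1$ is a sufficiently large integer constant, and put

$$\alpha=1-\frac2{Mq^2},\qquad \epsilon=-\ln\alpha=\frac{2}{Mq^2}\big(1+O(q^{-2})\big).$$

Find an integer $t_0$ within 1 of $\epsilon^{-1}\ln q$. Then $\zeta=\alpha^{t_0}$ satisfies $q\zeta=1+O(q^{-2})$.

Put $X_1=t_0-qL-q/2$ and $X_2=t_0-q/2$. For $X_1\le t\le X_2$ we have $\alpha^t=q^{-1}(1+O(1/q))\le1/4$. For $X_1\le t<X_2$ and $j\ge1$, define

$$G(t,j)=\frac{Mq}{\epsilon}\big(\alpha^j+\alpha^{t+j}-1-\zeta\big).$$

Suppose $j\le L+1$, and put $m=t_0-t-j$ and $z=m-qj$. Then $0\le m\le2Mq$, and Taylor's formula gives

$$\frac{Mq}{\epsilon}(e^{-\epsilon j}-1)=-Mqj+O(M^2/q),$$

$$\frac{Mq\zeta}{\epsilon}(e^{\epsilon m}-1)=Mm+(m/q)^2+O(M^2/q).$$

Adding these, we get

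$$G(t,j)=Mz+(j+z/q)^2+O(M^2/q),\qquad 0\le j+z/q\le2M. \tag{21}$$

For $j=L+1$ we have $z\le-q/2$, so $G<-1$. Since $G$ decreases in $j$, this holds for all $j>L$. For $j\le L$ and $|z|\le5M$, (21) and the choice of $K_1$ give

$$|G(t,j)-(Mz+j^2)|\le1/4. \tag{22}$$

Now suppose $|G(t,j)-\omega|<1/2$. Then $j\le L$, and (21) forces $|z|\le5M$. By (22) and integrality, $Mz+j^2=\omega$.

Conversely, let $1\le j\le L$ satisfy $j^2\equiv\omega\pmod M$, and put $z=(\omega-j^2)/M$. Then $|z|\le M$. The corresponding $t=t_0-qj-j-z$ lies in $[X_1,X_2)$, because $|j+z|\le2M<q/2$. By (22), $|G(t,j)-\omega|\le1/4$.

Thus exactly $N$ pairs $(t,j)$ satisfy $|G-\omega|<1/2$, and all of them satisfy $|G-\omega|\le1/4$. Each has weight $\alpha^{2t+j}=q^{-2}(1+O(1/q))$. The function

$$\psi(y)=4\big[(y+\tfrac12)^+-(y+\tfrac14)^+-(y-\tfrac14)^++(y-\tfrac12)^+\big]$$

equals 1 on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Consequently

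$$q^2\sum_{t=X_1}^{X_2-1}\sum_{j\ge1}\alpha^{2t+j}\,\psi\big(G(t,j)-\omega\big)=N+O(M/q). \tag{23}$$

For $y\in\{\pm\frac14,\pm\frac12\}$ put $\sigma_y=1+\zeta+\epsilon(\omega+y)/(Mq)$, which lies in $(1,3/2)$. Then

$$\sum_{t=X_1}^{X_2-1}\sum_{j\ge1}\alpha^{2t+j}(G-\omega-y)^+=\frac{Mq}{\epsilon}\big[Z(\alpha,\sigma_y,X_2)-Z(\alpha,\sigma_y,X_1)\big].$$

So the left side of (23) is a linear combination of eight values of $Z$, with coefficients of size $M^{O(1)}$. Since $Z$ is $(1-\alpha)^{-2}$-Lipschitz in $\sigma$, it suffices to know the $\sigma_y$, the coefficients and the values of $Z$ to $O(\log M)$ bits. Rounding the result gives $N$. ∎

### B. The lower bound

The double sum $Z$ is hard, but the single sums $\gamma$ and $u$ are easy.

**Lemma 9.** *Given $\alpha$ and $\theta$ as in Section III-B, a rational $y\in[0,3/4]$, and an integer $t\ge0$ in binary, one can compute $\alpha^t$, $\gamma(y)$, $u(x_t)$ and $h(x_t)$ in polynomial time.*

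*Proof.* Powers are computed by repeated squaring with rounding, using $O(\log(t+2))$ guard bits. We have

$$\gamma(y)=\sum_{j\ge0}\alpha^j\big(\alpha^j-(1-y)\big)^+,\qquad u(x_t)=\sum_{j\ge1}\alpha^j\big((1+\alpha^t)\alpha^j-(2-2\theta)\big)^+ .$$

In each sum the bracket decreases in $j$ and is negative for $j\ge2\tau$. A binary search with evaluations of accuracy $\delta$ finds a cutoff that misclassifies only brackets of absolute value at most $\delta$. Up to an error $\tau\delta$, the sum is then a combination of two finite geometric series. ∎

**Theorem 3.** *In the sense of Definition 1, each of the following tasks is #P-hard for two identical channels satisfying (2):*

1. *computing $\rho_1$;*
2. *computing $Th_1$;*
3. *computing $Th_2$;*
4. *computing $V$, even only at the four beliefs $(\lambda_i,\lambda_j)$;*
5. *selecting an action at a given belief.*

*Each task remains hard on the instances (5), which have exactly one threshold on the diagonal.*

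*Proof.* By Lemma 8, it suffices to compute $Z(\alpha,\sigma,X)$ with an oracle for any one task. Put $\theta=1-\sigma/2$ and $y^*=h(x_X)$. Then $Z=\sum_{t<X}\alpha^{2t}u(x_t)$. Since $h$ is increasing,

$$
\begin{aligned}
\Gamma(y^*)&=\sum_{t<X}\alpha^{2t}\big[\alpha^t-\alpha^X+(1-\alpha)(u(x_t)-u(x_X))\big]\\
&=(1-\alpha)Z+\frac{1-\alpha^{3X}}{1-\alpha^3}-\big(\alpha^X+(1-\alpha)u(x_X)\big)\frac{1-\alpha^{2X}}{1-\alpha^2}.
\end{aligned}\tag{24}
$$

By Lemma 9, it is enough to compute $\Gamma(y^*)$. Fix $\eta$, compute a suitable $c$, and put

$$k^*=\Gamma(y^*)/\alpha-c .$$

We will find $k^*$ by bisection on the parameter $k$ of (5).

First we check that $0<k^*\le2\tau$. The upper bound follows from $y^*\le2$ and $\alpha(1+\alpha)\ge1$. For the lower bound, $\alpha^X\le1/4$ gives

$$\alpha^t(\alpha^t-\alpha^X)\ge\alpha^{2t}-\tfrac14\ge\alpha^t-\tfrac12\ge\theta-x_t .$$

So the first line of (24) gives $\Gamma(y^*)\ge\sum_{t\ge0}\alpha^{2t}(\alpha^t-\alpha^X)^+\ge\gamma(\theta)$. Hence $k^*\ge1/(4\tau)-\eta>0$.

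Next we show that, for any $k\in(0,2\tau]$, each oracle lets us assert one true statement among

$$\alpha\nu\le y^*+O_\tau(\eta),\qquad \alpha\nu\ge y^*-O_\tau(\eta). \tag{25}$$

All oracle calls use accuracy $\eta^3$. The number $y^*$ is computable by Lemma 9, so it suffices to know $\nu$ within $O_\tau(\eta)$.

*Task 1.* From $\rho_1$ within $O_\tau(\eta^3)$ we compute $\gamma(\rho_1/\eta)$ within $O_\tau(\eta^2)$. This number is at least $1/5$. Then (11) gives $\nu$ within $O_\tau(\eta)$.

*Task 2.* By Theorem 2, $Th_1$ gives $\rho_1$ within $O_\tau(\eta^3)$. We continue as in Task 1.

*Task 3.* Here we directly compare estimates of $\alpha\,Th_2/\eta$ and $y^*$, each accurate to $\eta$. If the first is smaller, the lower bound in Theorem 2 gives the first statement of (25). Otherwise the second statement holds, because either $\alpha\nu>h(1)>y^*$ or $\nu=Th_2/\eta+O_\tau(\eta)$.

*Task 4.* The four values give $V_b(\lambda_1,\lambda_0)$ by (3), and then $\nu$ by (8).

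*Task 5.* We query beliefs $(p,p)$ with $\lambda_0\le p\le\eta$. By Lemma 5, the oracle never returns a bet. By Theorem 1, it returns $B_r$ only if $p\le\rho_1+\eta^3$, and $B_b$ only if $p\ge\rho_1-\eta^3$. Bisection gives $\rho_1$ within $2\eta^3$, and we continue as in Task 1.

The function $\Gamma$ is nondecreasing and $\tau$-Lipschitz. By (17), the two statements in (25) therefore imply $k\le k^*+O_\tau(\eta)$ and $k\ge k^*-O_\tau(\eta)$, respectively. The error bounds are uniform in $k$. So $\lceil\log_2(2\tau/\eta)\rceil$ bisection steps give $k^*$ within $O_\tau(\eta)$, and (24) gives $Z$ within $O_\tau(\eta)$.

Finally, choose $\eta$ to be a power of two just below $2^{-n}\tau^{-K}$, with $K$ a sufficiently large absolute constant. All parameters then have polynomial length, and the reduction runs in polynomial time. ∎

The three thresholds are points of the decision boundaries. Thus a general formula for these boundaries that yields any one of them in polynomial time would put every #P function in polynomial time. In particular, it would imply P = NP.

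The size of $1/(1-\beta)$ is essential here. Only $O(m^2)$ beliefs can be reached from a given belief in $m$ slots. Finite-horizon dynamic programming therefore computes $V$ in time polynomial in $n$, the input length and $1/(1-\beta)$. Theorem 3 shows that, unless #P functions are computable in polynomial time, $1/(1-\beta)$ cannot be replaced by its logarithm.

### C. A polynomial-time algorithm when idling is not needed

In this subsection we also allow $C_l=C_h=0$, which is the model of [5]. We reduce the problem to the lines $p_i=\lambda_s$, as is done there.

**Theorem 4.** *Suppose $g_b(\lambda_0,\lambda_0)\ge g_1(\lambda_0,\lambda_0)$. Suppose also that either $g_b(\lambda_0,\lambda_0)\ge0$ or $B_r$ is deleted from the model. Then computing $V$, computing $Th_2$ and selecting an action take polynomial time. So does computing $Th_1$, if $B_r$ is present.*

*Proof.* The function $g_b-g_1$ increases with $p_2$ and along the diagonal, and $g_b$ increases in both coordinates. By (4), on $[\lambda_0,\lambda_1]^2$ we need only $B_b$ and the bet on the channel with the larger belief.

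Let $\mathbf v$ list the six values $V(y,\lambda_s)$ with $y\in\{\lambda_0,T(\lambda_0),\lambda_1\}$ and $s\in\{0,1\}$. By (3), the functions $V_b(\lambda_s,p)$ and $V_2(\lambda_0,p)$ are affine in $p$ and explicit in $\mathbf v$. For $p\in[\lambda_0,\lambda_1]$,

$$
\begin{aligned}
V(\lambda_0,p)&=\max\{V_b(\lambda_0,p),\,V_2(\lambda_0,p)\},\\
V(\lambda_1,p)&=\max\{V_b(\lambda_1,p),\ g_1(\lambda_1,p)+\beta(1-\lambda_1)V(\lambda_0,T(p))+\beta\lambda_1V(\lambda_1,T(p))\}.
\end{aligned}\tag{26}
$$

These equations have a unique bounded solution for every $\mathbf v\in\mathbb R^6$. Changing $\mathbf v$ by $\delta$ in the maximum norm changes that solution by at most $\beta\delta$. Evaluating the solution at the six points $(\lambda_s,y)$ therefore defines a $\beta$-contraction $\Psi$ of $\mathbb R^6$. By symmetry of $V$, its fixed point is the true $\mathbf v$.

First we evaluate $\Psi$. Iterating (26) gives

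$$V(\lambda_1,p)=V_b(\lambda_1,p)+\sup_{m\ge0}\sum_{t<m}(\beta\lambda_1)^tf(T^t(p)),$$

where

$$f(p)=g_1(\lambda_1,p)+\beta(1-\lambda_1)V(\lambda_0,T(p))+\beta\lambda_1V_b(\lambda_1,T(p))-V_b(\lambda_1,p).$$

Discounting lets us restrict $m$ to integers of polynomial length. The function $f$ is the maximum of two explicit affine functions. So its domain splits into at most four intervals, on each of which $f$ is affine and does not change sign.

The orbit $T^t(p)$ is monotone, so time splits into at most four corresponding blocks. The supremum is attained at $m=0$ or at the end of a block, and each block sum consists of two geometric series. We find the blocks by binary search, as in Lemma 9. With working accuracy $\delta$, only orbit points within $\delta$ of an interval endpoint are misplaced. The resulting error is $O(\delta\,\mathrm{Lip}(f)/(1-\beta))$. Hence the solution of (26), and with it $\Psi$, can be computed in polynomial time.

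Next we find the fixed point by nested bisection, a known method in fixed dimension (compare [16]). Fix the last coordinate $z$, and recursively compute the fixed point $\mathbf v'(z)$ of the other coordinates. It is 1-Lipschitz in $z$. So $\chi(z)=\Psi_6(\mathbf v'(z),z)-z$ has slopes in $[-1-\beta,-1+\beta]$.

The zero of $\chi$ has absolute value at most $|\chi(0)|/(1-\beta)$. Bisection with evaluations of accuracy $(1-\beta)\delta$ finds it within $O(\delta)$. There are six levels of recursion, so the total time is polynomial.

We can now compute $V_b,V_1,V_2$ at any belief from (3) and (26). If $B_r$ is present, then $V_r(\mathbf p)=\beta\max_{a\ne r}V_a(T\mathbf p)$. This gives $V$ and an action.

Finally, let $F$ be either convex function of Lemma 2, with zero $p^*$. Convexity gives $|F(p)|\ge|F(1)|\,|p-p^*|$, and $|F(1)|$ is $R_h$ or $2R_l-R_h$. So bisection computes the edge thresholds. Without penalty, $Th_1=0$. ∎

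Both hypotheses hold for every instance without penalty. The first also holds for all instances (5), by the proof of Lemma 5. Thus the hard instances of Theorem 3 become solvable in polynomial time when the idle action alone is removed.

## V. Conclusion

We have shown that computing the thresholds $Th_1$, $Th_2$ and $\rho_1$ of [1] to $n$ bits is #P-hard, even on instances with a single diagonal threshold. Unless #P functions are computable in polynomial time, this rules out any closed form for the decision boundaries that can be evaluated in polynomial time. Without penalty, the value function and the edge thresholds can be computed in polynomial time.

Our reduction uses long channel memory, rare good states, ratios $R_h/R_l$ near 1 and $C_h/C_l$ near 2, and very fine accuracy. It gives no lower bound for a fixed accuracy. It remains open whether the hardness persists when both ratios are fixed, and whether the general two-channel problem can be solved in polynomial time with a #P oracle.
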